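# Query Entailment for the Description Logics SRIQ, SROQ, and SROI in Double Exponential Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Glimm, Horrocks, Lutz, and Sattler proved that entailment of unions of conjunctive queries in SHIQ is 2ExpTime-complete in combined complexity and coNP-complete in data complexity. We prove the same two bounds for the OWL 2 fragments SRIQ, SROQ, and SROI, which admit regular sets of complex role inclusions. The bounds hold for positive two-way regular path queries, with numbers written in binary. To our knowledge, the best upper bound previously stated for these logics was 3ExpTime, even for conjunctive queries.

We also determine the dependence on the size $m$ of the knowledge base. Fix the depth $d$ of the role inclusions and a query whose largest minimal edge cut has $w\ge2$ atoms. Without nominals and with a bounded number of individuals, entailment is decidable in time $2^{O(m^{dw})}$. For every connected query graph of this kind, some conjunctive query unconditionally requires time $2^{\Omega(m^{dw})}$. The case $d=1$ corrects the running time stated for SHIQ.

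## 1 Introduction

A Description Logic (DL) knowledge base (KB) describes a domain incompletely, and it *entails* a query if the query holds in all of its models. The *combined complexity* of entailment counts both the KB and the query as input. The *data complexity* counts only the facts about individuals, which form the ABox.

For SHIQ, Glimm, Horrocks, Lutz, and Sattler (2008) settled both measures for unions of conjunctive queries (UCQs): the problem is 2ExpTime-complete, and coNP-complete in data complexity. Their main difficulty was that transitive roles may occur in the query.

OWL 2 generalizes transitivity to *complex role inclusions*, such as $\mathsf{hasParent}\;\mathsf{hasSister}\sqsubseteq\mathsf{hasAunt}$. Its underlying logic is SROIQ (Horrocks, Kutz, & Sattler, 2006). Dropping nominals, inverse roles, or number restrictions gives SRIQ, SROQ, and SROI, respectively. The first of these contains SHIQ.

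For these three logics, Calvanese, Eiter, and Ortiz (2009, 2014) obtained a 3ExpTime upper bound. They replace the role inclusions by exponentially large regular expressions and then run a double exponential algorithm. The known lower bound is 2ExpTime. We close this gap and prove three results.

1. Entailment of positive two-way regular path queries (P2RPQs), and hence of UCQs, is **2ExpTime-complete** in SRIQ, SROQ, and SROI (Corollary 20). Thus complex role inclusions do not change the complexity class of query entailment, although they make satisfiability exponentially harder (Kazakov, 2008).

2. The same problems are **coNP-complete in data complexity** (Theorem 21).

3. Fix the depth $d$ of the role inclusions and a query of width $w\geq 2$. For KBs of size $m$ without nominals and with a bounded number of individuals, time $2^{O(m^{dw})}$ suffices (Theorem 19). **The exponent $dw$ is optimal**, without any complexity assumption (Theorem 22).

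The third result also affects SHIQ, where $d=1$. Glimm et al. state a running time of $2^{p(m)2^{p(n)}}$ for a polynomial $p$ and query size $n$. No algorithm achieves this (Corollary 23), and Theorem 19 supplies a replacement. Their two completeness results are not affected.

Section 2 fixes the notation and Section 3 reviews earlier work. Section 4 illustrates the method. Section 5 rewrites the absence of query matches into local conditions, and Section 6 turns these into decision procedures. Section 7 gives the lower bound. Full proofs are in the appendix.

## 2 Preliminaries

### 2.1 Syntax and Semantics

A *role* is a role name $r$ or its inverse $r^-$. We put $\mathsf{Inv}(r)=r^-$ and $\mathsf{Inv}(r^-)=r$, and for words of roles, $\mathsf{Inv}(s_1\cdots s_k)=\mathsf{Inv}(s_k)\cdots\mathsf{Inv}(s_1)$. An interpretation $\mathcal I$ interprets a word $u$ as the composition $u^{\mathcal I}$ of its roles.

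An *RBox* $\mathcal R$ is a finite set of *role inclusions* $u\sqsubseteq r$, with $u$ non-empty, and *disjointness axioms* $\mathsf{Dis}(s,s')$. They require $u^{\mathcal I}\subseteq r^{\mathcal I}$ and $s^{\mathcal I}\cap s'^{\mathcal I}=\emptyset$, respectively. We tacitly close $\mathcal R$ under applying $\mathsf{Inv}$ to both sides of an axiom. An inclusion is *plain* if $|u|=1$, and $\sqsubseteq^*$ is the reflexive transitive closure of the plain inclusions.

**Definition 1.** An RBox has *depth at most $d$* if there is a map $\mathrm{rk}$ from roles to $\{1,\dots,d\}$ with $\mathrm{rk}(r)=\mathrm{rk}(\mathsf{Inv}(r))$ such that each inclusion has one of these forms:

- (R1) $rr\sqsubseteq r$ or $\mathsf{Inv}(r)\sqsubseteq r$;
- (R2) $s\sqsubseteq r$, where $s$ and $r$ have rank 1;
- (R3) $u\sqsubseteq r$, $ur\sqsubseteq r$, or $ru\sqsubseteq r$, where $u$ is non-empty and all its roles have rank below $\mathrm{rk}(r)$.

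It is *regular* if this holds for some $d$.

The regular RBoxes of Horrocks et al. (2006) are regular in this sense: rank each role name by its height in their order. The role hierarchies and transitivity declarations of SHIQ have depth 1. All RBoxes below are regular.

Let the languages $L(r)$ be the least ones such that $r\in L(r)$ and $L(s_1)\cdots L(s_k)\subseteq L(r)$ for each inclusion $s_1\cdots s_k\sqsubseteq r$. A role $s$ is *simple* if all words in $L(s)$ have length one. Disjointness axioms may use only simple roles. *Concepts* are given by

$$C::=\top\mid A\mid\{o\}\mid\neg C\mid C\sqcap C\mid\exists r.C\mid\exists s.\mathsf{Self}\mid{\geqslant}k\,s.C,$$

where $A$ is a concept name, $o$ an individual name (called a *nominal*), $s$ a simple role, and $k\ge1$ is written in binary. The semantics is standard, and $\bot,\sqcup,\forall,\leqslant$ are the usual abbreviations.

A KB $\mathcal K=(\mathcal T,\mathcal R,\mathcal A)$ consists of a finite TBox $\mathcal T$ of concept inclusions, an RBox, and a finite ABox $\mathcal A$ of assertions $C(a)$, $r(a,b)$, $\neg r(a,b)$, and $a\neq b$. We assume that it mentions at least one individual name, and we do not make the unique name assumption. For data complexity, the concepts in $\mathcal A$ are, as usual, concept names or their negations.

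Irreflexivity and asymmetry are expressible with $\mathsf{Self}$ and $\mathsf{Dis}$. Reflexivity of $r$ is expressed by $r'\sqsubseteq r$ and $\top\sqsubseteq\exists r'.\mathsf{Self}$ for a fresh $r'$. The universal role is discussed in Section 6.2.

One condition covers all three logics.

**Definition 2.** Let $F$ be the set of roles $r'$ such that $r\sqsubseteq^*r'$ for some $r$ that occurs in a concept $\exists r.C$ or ${\geqslant}k\,r.C$ of $\mathcal K$. The KB is *separated* if it has no nominals, or if $\mathsf{Inv}(s)\notin F$ for every concept ${\geqslant}k\,s.C$ in $\mathcal K$.

SRIQ KBs have no nominals and SROI KBs have no number restrictions. SROQ KBs are written without inverse roles, so they have no symmetry axioms and $F$ contains only role names. Hence all three kinds of KB are separated.

### 2.2 Queries

An *atom* is an expression $E(t,t')$, where $t,t'$ are variables or individual names and $E$ is a regular expression over roles and tests $A?$. It holds if some path from $t$ to $t'$ spells a word of $E$. A test $A?$ stays at the current element and requires it to be in $A$. Concept atoms $A(t)$, role atoms, and equalities are special cases. Complex concepts can be used in queries by naming them in the TBox.

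A *P2RPQ* $q$ is built from atoms with $\wedge$ and $\vee$, and all its variables are existentially quantified. We write $\mathcal K\models q$ if $q$ holds in every model of $\mathcal K$. The *disjuncts* of $q$ are the conjunctions in its disjunctive normal form.

**Definition 3.** The *graph* of a conjunction of atoms is the undirected multigraph on its terms with one edge for each atom $E(t,t')$ such that $t\ne t'$. A *bond* of a connected graph with vertex set $V$ is the set of edges between $W$ and $V\setminus W$, where both sets are non-empty and induce connected subgraphs. The *width* of $q$ is the largest size of a bond in a connected component of the graph of a disjunct.

Throughout, $m=|\mathcal K|$ and $n=|q|$ are numbers of symbols. The RBox has depth at most $d$, and there are $\ell$ nominals and $\nu$ individual names in $\mathcal K$ and $q$. The query has $D$ disjuncts and width at most $w$, where $w\geq2$.

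## 3 Related Work

Conjunctive query entailment is 2ExpTime-hard for ALCI (Lutz, 2008) and for SH (Eiter, Lutz, Ortiz, & Šimkus, 2009). Each of our three logics contains one of these.

Calvanese et al. (2009, 2014) prove 2ExpTime upper bounds for P2RPQs in ZIQ, ZOQ, and ZOI, with numbers in unary. Their 3ExpTime bounds for SRIQ, SROQ, and SROI follow by translation. We use their forest models with additional edges to nominals, and their idea of following such an edge by navigating to a root.

The work closest to our upper bound is by Bednarczyk and Rudolph (2019). They extend the results for the Z family to binary numbers by annotating elements with partial query matches, and they obtain ExpTime when the number of query atoms is bounded. Combined with the exponential translation, this gives 2ExpTime for our logics for a bounded number of atoms. We also use partial matches, but place no bound on the query. The Z family allows regular expressions inside concepts, which we do not treat.

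For Horn-SROIQ, 2ExpTime-completeness is due to Ortiz, Rudolph, and Šimkus (2011). Regarding data complexity, Jung, Lutz, Martel, and Schneider (2018) prove a coNP bound for conjunctive path queries in a logic without counting. Bednarczyk (2024) proves that satisfiability in ZIQ, ZOQ, and ZOI is NP-complete in data complexity.

Several other tools are borrowed. The automata for role inclusions are due to Horrocks and Sattler (2004), loop annotations for two-way automata to Vardi (1998), and type elimination to Pratt (1979). Width is the *bridgewidth* that Figueira (2020) introduced to classify containment of path queries without ontologies. Our lower bound combines two ways of comparing addresses in trees: conjunctions of roles with transitive sub-roles (Glimm & Kazakov, 2008), and nested role inclusions (Kazakov, 2008).

## 4 Query Rewriting by Example

In a tree-like model, we annotate each element with the parts of the query that can be matched up to that element. The running time is exponential in the number of such parts.

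**Example 4.** Let $\mathcal R$ contain $u_j\,s\,v_j\sqsubseteq r_1$ and $u'_j\,s\,v'_j\sqsubseteq r_2$ for $1\le j\le k$, and let
$$q=A(x)\wedge r_1(x,y)\wedge r_2(x,y)\wedge B(y).$$
Suppose that both paths from $x$ to $y$ pass through an element $e$ after their first edge. To continue the match from $e$, we need to know the pairs $(j,j')$ for which some element of $A$ reaches $e$ by both $u_j$ and $u'_{j'}$. There are $k^2$ such pairs, each specifying an automaton state for each of the two atoms.

In general, the automata have $O(m)^d$ states, which may be exponentially many. But a part of the query records only one state for each atom that it cuts. The number of parts is therefore still single exponential, which saves one exponential overall.

To get the exact exponent, we must cut at most $w$ atoms at a time.

**Example 5.** The star $r_1(x,y_1)\wedge\dots\wedge r_k(x,y_k)$ has width 1. Yet if only $x$ is mapped into some subtree, then $k$ atoms leave that subtree. We avoid recording $k$ states at once. For each $i$ separately, we record the states from which the path to $y_i$ can be completed, and we pass this information towards $x$.

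Our annotations therefore describe the whole model as seen from an element, and not only the subtree below it.

## 5 Query Rewriting

Fix a separated KB $\mathcal K$ and a P2RPQ $q$.

### 5.1 From Role Inclusions to Automata

**Lemma 6.** We may assume that $q$ contains no individual names, that concept assertions use only concept names and their negations, and that all TBox axioms have these forms:

- (N1) $A_1\sqcap\dots\sqcap A_i\sqsubseteq B_1\sqcup\dots\sqcup B_j$, with $i,j\geq0$;
- (N2) $A\equiv\exists s.\mathsf{Self}$;
- (N3) $\mathsf{Nom}_o\equiv\{o\}$, one for each nominal $o$;
- (N4) $A\sqsubseteq{\geqslant}k\,r.B$, where $r\in F$, and $k=1$ if $r$ is not simple;
- (N5) $A\sqsubseteq{\leqslant}k\,s.B$, where $s$ is simple, and $\mathsf{Inv}(s)\notin F$ if $\ell>0$;
- (N6) $A\sqcap\exists r.B\sqsubseteq\bot$.

The TBox has size $O(m)$, the query has size $O(n)$, and $\mathcal R,\ell,\nu,D,w$ are unchanged.

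An *automaton* has finitely many states, and transitions labelled by $\varepsilon$, a role, or a test. In an interpretation, a transition from $p$ to $p'$ gives a *step* from $(e,p)$ to $(e',p')$ in three cases:

- the label is $\varepsilon$ and $e=e'$;
- the label is $A?$, $e=e'$, and $e$ is in $A$;
- the label is $r$ and $(e,e')$ is in $r$.

A *run* is a finite, possibly empty, sequence of consecutive steps.

**Lemma 7.** There are an absolute constant $c$ and an automaton with at most $(cm)^d$ states that has, for each role $r$ of $\mathcal T$ or $\mathcal R$, states $i_r,f_r$ such that the words leading from $i_r$ to $f_r$ form $L(r)$.

We now build one automaton $\mathfrak A$ as a disjoint union of:

- the automaton of Lemma 7;
- a two-state automaton for each test $A?$ with $A$ in $\mathcal T$;
- for each atom $E(x,y)$ of $q$, a linear-size automaton for $E$, in which each transition labelled by a role $r$ of $\mathcal T$ or $\mathcal R$ is replaced by a fresh copy of the automaton for $L(r)$.

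Then $\mathfrak A$ has $O(n(cm)^d)$ states.

An *automaton query* is a conjunction of atoms $\alpha=[p_\alpha,p'_\alpha](x_\alpha,y_\alpha)$. A *match* is a map $\pi$ on its variables such that each atom has a run from $(\pi(x_\alpha),p_\alpha)$ to $(\pi(y_\alpha),p'_\alpha)$. Let $\Phi$ contain the automaton queries corresponding to the disjuncts of $q$, and to $A(x)\wedge r(x,y)\wedge B(y)$ for each axiom (N6).

**Definition 8.** The *local axioms* are (N1)–(N5), the plain inclusions, the disjointness axioms, and all assertions except those of the form $\neg r(a,b)$ with $r$ non-simple. An interpretation $\mathcal J$ is a *witness* if:

- (W1) it satisfies the local axioms;
- (W2) no query in $\Phi$ has a match in $\mathcal J$;
- (W3) for each $\neg r(a,b)\in\mathcal A$ with $r$ non-simple, there is no run from $(a^{\mathcal J},i_r)$ to $(b^{\mathcal J},f_r)$.

**Lemma 9.** $\mathcal K\not\models q$ iff there is a witness.

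A witness is a countermodel in which the edges implied by complex inclusions may be missing. The automata account for those edges.

### 5.2 Forest Bases

We store edges to nominals in fresh concept names $\mathsf{Link}_{r,o}$, one for each $r\in F$ and nominal $o$. For $r\notin F$, we read $\mathsf{Link}_{r,o}$ as empty. We also use a fresh role name $\star$. Fix an order on the nominals, and call $o$ *leading* in an interpretation if no earlier nominal denotes the same element.

**Definition 10.** A *forest base* is an interpretation $\mathcal S$ whose domain is a finitely branching forest, such that:

- (F1) The roots are exactly the elements denoted by individual names of $\mathcal K$.
- (F2) Call the set of all roots a *block*, and likewise each set consisting of a non-root and its parent. Then $\star^{\mathcal S}$ is the union of $\beta\times\beta$ over all blocks $\beta$, and it contains every role.
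- (F3) If $e\in\mathsf{Link}_{r,o}^{\mathcal S}$, then $e$ is not a root, $o$ is leading, and $o^{\mathcal S}$ is not the parent of $e$.

The interpretation $\widehat{\mathcal S}$ is obtained by adding $(e,o^{\mathcal S})$ to $r$, and the reverse pair to $\mathsf{Inv}(r)$, whenever $e\in\mathsf{Link}^{\mathcal S}_{r,o}$. We call $\mathcal S$ a *forest witness* if $\widehat{\mathcal S}$ is a witness and the roots satisfy (N4) already in $\mathcal S$.

**Lemma 11.** If there is a witness, then there is a forest witness.

The proof is an unravelling. Separation ensures that the many new edges to a nominal are not counted by that nominal.

Next we simulate the added edges by walks in the forest. Extend $\mathfrak A$ to an automaton $\mathfrak B$ as follows. For each state $p$ and nominal $o$, add states $p_o^{\rm in}$ and $p_o^{\rm out}$, each with a $\star$-loop, and the transitions
$$p_o^{\rm in}\xrightarrow{\mathsf{Nom}_o?}p,\qquad p\xrightarrow{\mathsf{Nom}_o?}p_o^{\rm out}.$$
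For each role transition $p\xrightarrow{r}p'$ of $\mathfrak A$ and each nominal $o$, add
$$p\xrightarrow{\mathsf{Link}_{r,o}?}(p')_o^{\rm in},\qquad p_o^{\rm out}\xrightarrow{\mathsf{Link}_{\mathsf{Inv}(r),o}?}p'.$$
Finally, add a state $p_\star$ with a $\star$-loop.

Obtain $\Psi$ from $\Phi$ by joining the connected components of each query into a tree, using atoms $[p_\star,p_\star](x,y)$. Different queries in $\Psi$ are given disjoint variables.

**Lemma 12.** The queries in $\Psi$ are connected and have width at most $w$. Let $\mathcal S$ be a forest base that satisfies (N3). For states $p,p'$ of $\mathfrak A$, there is a run of $\mathfrak B$ from $(e,p)$ to $(e',p')$ in $\mathcal S$ iff there is such a run of $\mathfrak A$ in $\widehat{\mathcal S}$. Moreover, a query in $\Psi$ has a match in $\mathcal S$ iff the corresponding query in $\Phi$ has one in $\widehat{\mathcal S}$.

From now on, $\Rightarrow$ denotes the existence of a run of $\mathfrak B$ in $\mathcal S$.

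### 5.3 From Query Matches to Labels

**Definition 13.** Let $\psi\in\Psi$ have variable set $V$. A *side* is a non-empty connected set $W\subseteq V$ such that $V\setminus W$ is connected or empty. Let $\partial W$ be the set of atoms with exactly one end in $W$. A *piece* is a pair $(W,\sigma)$, where $W$ is a side and $\sigma$ maps $\partial W$ to states of $\mathfrak B$.

The piece *holds at* $e$ if some map $\pi$ from $W$ into $\mathcal S$ satisfies all atoms inside $W$ and, for each $\alpha\in\partial W$,

- $(\pi(x_\alpha),p_\alpha)\Rightarrow(e,\sigma(\alpha))$ if $x_\alpha\in W$;
- $(e,\sigma(\alpha))\Rightarrow(\pi(y_\alpha),p'_\alpha)$ if $y_\alpha\in W$.

Since $\partial W$ is a bond or empty, it has at most $w$ atoms. The piece $(V,\emptyset)$ holds at an element iff $\psi$ has a match.

A *label* is a piece or a pair of states. A *labelling* $\lambda$ assigns a set of labels to each element. For a block $\beta$, let $\Rightarrow_\beta$ be the reflexive transitive relation generated by:

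- the steps between elements of $\beta$;
- the moves from $(e,p)$ to $(e,p')$, for $e\in\beta$ and $(p,p')\in\lambda(e)$.

**Definition 14.** The labelling $\lambda$ is *closed on $\beta$* if the following hold for all $e\in\beta$.

**(C1)** If $(e,p)\Rightarrow_\beta(e,p')$, then $(p,p')\in\lambda(e)$.

**(C2)** Let $(W,\sigma)$ be a piece. Suppose that $W$ is the disjoint union of a set $Z$ and sides $W_1,\dots,W_j$, where $j\geq0$. Suppose that $\mu\colon Z\to\beta$, and that $(W_i,\sigma_i)\in\lambda(e_i)$ with $e_i\in\beta$ for each $i$. Call an atom *open* if it has an end in $W$ and does not lie inside a single $W_i$. For such an atom put
$$\mathrm{src}(\alpha)=\begin{cases}(\mu(x_\alpha),p_\alpha)&\text{if }x_\alpha\in Z,\\(e_i,\sigma_i(\alpha))&\text{if }x_\alpha\in W_i,\\(e,\sigma(\alpha))&\text{if }x_\alpha\notin W.\end{cases}$$
Define $\mathrm{tgt}(\alpha)$ in the same way from $y_\alpha$ and $p'_\alpha$. If $\mathrm{src}(\alpha)\Rightarrow_\beta\mathrm{tgt}(\alpha)$ for all open atoms, then $(W,\sigma)\in\lambda(e)$.

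**(C3)** $\lambda(e)$ contains no piece $(V,\emptyset)$, where $V$ is the full variable set of a query in $\Psi$.

These conditions depend only on the restrictions of $\mathcal S$ and $\lambda$ to $\beta$. The next lemma is the central step.

**Lemma 15.** Let $\mathcal S$ be a forest base.

1. If no query in $\Psi$ has a match in $\mathcal S$, then some labelling is closed on all blocks and satisfies ${\Rightarrow_\beta}\subseteq{\Rightarrow}$ for all $\beta$.
2. If a labelling is closed on all blocks, then no query in $\Psi$ has a match in $\mathcal S$. Moreover, for $e,e'\in\beta$, $(e,p)\Rightarrow(e',p')$ implies $(e,p)\Rightarrow_\beta(e',p')$.

For Part 1, we label each element with everything that is true there. For Part 2, we cut a hypothetical match at a block. The variables mapped into one branch need not form a side, as Example 5 shows. We therefore enlarge each connected group of such variables by everything that it separates from a reference variable. The enlarged groups are sides, and any two are nested or disjoint.

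## 6 The Decision Procedure

A labelled forest witness consists of one block of roots and many two-element blocks. We search for the former and compute which of the latter can be used.

Let $\Sigma$ contain the concept and role names of $\mathcal T$, $\mathcal R$, and $q$, together with the link names and $\star$. The *type* of an element of a labelled interpretation records its concept names from $\Sigma$, the role names from $\Sigma$ that form a loop at it, and its labels.

**Definition 16.** A *core* is a labelled interpretation $\mathcal C$ in which each element is denoted by an individual name of $\mathcal K$, the role $\star$ is total, and the link names are empty. Regarding its domain as a block $\beta$, we require that:

- $\mathcal C$ satisfies the local axioms other than (N4) and (N5);
- its labelling is closed on $\beta$;
- $(a^{\mathcal C},i_r)\not\Rightarrow_\beta(b^{\mathcal C},f_r)$ for each $\neg r(a,b)\in\mathcal A$ with $r$ non-simple.

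A *tile for $\mathcal C$* is a labelled $\Sigma$-interpretation with two elements, called *upper* and *lower*, in which $\star$ is total and the following hold.

- (T1) It satisfies (N1), (N2), the plain inclusions, and the disjointness axioms, and its labelling is closed on its domain.
- (T2) The lower element is in no $\mathsf{Nom}_o$.
- (T3) For each nominal $o$, let $\rho_o$ be the set of roles $r$ such that the lower element is in $\mathsf{Link}_{r,o}$. Then $\rho_o$ is upward closed under $\sqsubseteq^*$ and contains no $s,s'$ with $\mathsf{Dis}(s,s')\in\mathcal R$. It is empty if $o$ is not leading in $\mathcal C$, or if the upper element is in $\mathsf{Nom}_o$.

Write the axioms (N4) and (N5) as $A_\chi\sqsubseteq{\bowtie_\chi}k_\chi\,r_\chi.B_\chi$. We use the following counts.

- For an element $e$ of $\mathcal C$, $\mathrm{own}_\chi(e)$ is the number of its $r_\chi$-successors in $B_\chi$ within $\mathcal C$.
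- For a tile $\theta$, $\mathrm{own}_\chi(\theta)$ is the number of $r_\chi$-successors in $B_\chi$ of the lower element within $\theta$, plus the number of nominals $o$ with $r_\chi\in\rho_o$ and $o^{\mathcal C}\in B_\chi^{\mathcal C}$.
- $\mathrm{down}_\chi(\theta)$ is 1 if the lower element is in $B_\chi$ and is an $r_\chi$-successor of the upper one. Otherwise it is 0.

**Definition 17.** Let $\xi$ be a core element of type $\tau$, or a tile whose lower element has type $\tau$. A set $\Theta$ of tiles *supports* $\xi$ if there are $\theta_1,\dots,\theta_j\in\Theta$, whose upper elements have type $\tau$, such that
$$\mathrm{own}_\chi(\xi)+\sum_{i=1}^j\mathrm{down}_\chi(\theta_i)\ \bowtie_\chi\ k_\chi\qquad\text{whenever }A_\chi\text{ is in }\tau.$$
Repetitions and $j=0$ are allowed.

**Lemma 18.** $\mathcal K\not\models q$ iff there are a core $\mathcal C$ and a set $\Theta$ of tiles for $\mathcal C$ that supports all its own members and all elements of $\mathcal C$.

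### 6.1 A Deterministic Procedure and Combined Complexity

For each core, the algorithm starts with the set of all tiles and deletes unsupported tiles until none is left to delete. It answers "not entailed" iff, for some core, the remaining set supports all core elements. Support is monotone in $\Theta$, so the remaining set is the largest one that supports its own members. By Lemma 18, the algorithm is correct.

**Theorem 19.** There is an absolute constant $c_0$ such that, for separated KBs $\mathcal K$ and P2RPQs $q$, the question $\mathcal K\models q$ is decidable in deterministic time $2^{t}$, where
$$t=\nu\cdot D\cdot\bigl(c_0(\ell+1)n^2\bigr)^{w}\cdot(c_0m)^{dw}.$$
In particular, for fixed $q$, fixed $d$, and KBs without nominals, the time is $2^{O(\nu m^{dw})}$.

We have $\nu\le m+n$, $D\le2^n$, and $\ell\le m$, and we may take $d\le m$ and $w\le\max(2,n)$. Hence $t$ is single exponential in $m+n$. The lower bounds for ALCI and SH from Section 3 now give the following.

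**Corollary 20.** Entailment of conjunctive queries, of UCQs, and of P2RPQs is 2ExpTime-complete in each of SRIQ, SROQ, and SROI, with numbers in binary.

### 6.2 A Non-Deterministic Procedure and Data Complexity

The non-deterministic procedure guesses the core and then proceeds as above. Only the core depends on the ABox in an essential way, and each of its elements carries a constant number of labels.

**Theorem 21.** For fixed $\mathcal T$, $\mathcal R$, and P2RPQ $q$, entailment of $q$ by separated KBs $(\mathcal T,\mathcal R,\mathcal A)$ is in coNP in the size of $\mathcal A$. Hence P2RPQ entailment in SRIQ, SROQ, and SROI is coNP-complete in data complexity.

Corollary 20 and Theorem 21 remain true if concepts $\exists U.C$ with the universal role $U$ are allowed. Working from the inside out, replace each such concept either by $\bot$, adding $C\sqsubseteq\bot$, or by $\top$, adding $C(b)$ for a fresh $b$. The query is entailed iff it is entailed by all resulting KBs. There are at most $2^m$ of these, and a constant number if $\mathcal T$ is fixed.

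## 7 A Matching Lower Bound

**Theorem 22.** Let $d\geq1$, and let $G$ be a connected loopless multigraph with a bond of size $w\ge2$. There are a conjunctive query $q_G$ with graph $G$ and an $\varepsilon>0$ such that no deterministic algorithm decides $\mathcal K\models q_G$ in time $O(2^{\varepsilon m^{dw}})$.

This holds already for KBs with RBox depth at most $d$, one ABox assertion, and neither nominals nor number restrictions. For $d=1$, it holds for SHI KBs.

The proof simulates an alternating Turing machine with $k^{dw}$ tape cells by a KB of size $O(k)$. A cell address has $dw$ digits in base $k$. Each of the $w$ atoms in the bond compares $d$ digits, one per rank of the RBox.

Thus, for fixed $d$, no nominals, and a bounded number of individuals, the worst case over the queries with a given connected graph of width $w\geq2$ is $2^{\Theta(m^{dw})}$. With arbitrarily many individuals, the exponent of $m$ lies between $dw$ and $dw+1$.

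**Corollary 23.** There is no polynomial $p$ and no function $f$ such that conjunctive query entailment in SHIQ is decidable in time $2^{p(m)f(n)}$.

Indeed, apply Theorem 22 with $d=1$ to two vertices joined by $w>\deg p$ parallel edges, where $w\geq2$.

The bound $2^{p(m)2^{p(n)}}$ stated by Glimm et al. (2008) is therefore too strong. Their proof applies an exponential-time consistency test to KBs of size $2^{p(n)\log p(m)}$, and this size is not of the form $p'(m)2^{p'(n)}$. Their argument does give single exponential time for each fixed query and double exponential time overall.

## 8 Conclusions

Query entailment in SRIQ, SROQ, and SROI has the same combined and data complexity as in SHIQ, even for positive two-way regular path queries. At a finer scale, the cost of a fixed query is governed by the product of its width and the depth of the RBox.

Two questions about this finer scale remain. One is whether the factor $\nu$ in Theorem 19 is necessary. The other is whether nominals increase the exponent. KBs that are not separated are outside the scope of our method, because Lemma 11 relies on separation.

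## Appendix A. Complete Proofs

### Proof of Lemma 6

For each concept $C$ occurring in $\mathcal T$ or in a non-literal assertion, including subconcepts, introduce names $A_C$ and $\bar A_C$. Make them complementary by axioms (N1). We force $A_C$ to have the same extension as $C$, as follows.

- For $\top$, concept names, and Boolean operators, use (N1).
- For $\mathsf{Self}$ concepts use (N2), and for nominals use (N3) with $\mathsf{Nom}_o=A_{\{o\}}$.
- For $C=\exists r.C'$, use $A_C\sqsubseteq{\geqslant}1\,r.A_{C'}$ and $\bar A_C\sqcap\exists r.A_{C'}\sqsubseteq\bot$.
- For $C={\geqslant}k\,s.C'$, use $A_C\sqsubseteq{\geqslant}k\,s.A_{C'}$ and $\bar A_C\sqsubseteq{\leqslant}(k-1)\,s.A_{C'}$.

Replace the concepts in the original axioms by their names. The result is a conservative extension, and the side conditions in (N4) and (N5) follow from Definition 2.

For each individual name $a$ in $q$, add $H_a(a)$ to the ABox, with $H_a$ fresh. Replace $a$ in $q$ by a fresh variable $x_a$, and conjoin $H_a(x_a)$. A match of the old query gives one of the new query. Conversely, a countermodel of the old query becomes one of the new query when $H_a$ is interpreted as $\{a^{\mathcal I}\}$. The graphs of the disjuncts gain at most isolated vertices. ∎

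### Proof of Lemma 7

An inclusion whose right-hand side has rank 1 is of the form (R1) or (R2). So for $r$ of rank 1,
$$L(r)=\{s\mid s\sqsubseteq^*r\}\ \cup\bigcup_{t\sqsubseteq^*r,\ (tt\sqsubseteq t)\in\mathcal R}\{s\mid s\sqsubseteq^*t\}^+ .$$
One automaton handles all these roles. It has a state $i_r$ for each $r$, a common final state, and one looping state for each transitive $t$. It thus has $N_1=O(m)$ states.

Now let $r$ have rank $l>1$. Put $X=\{r,\mathsf{Inv}(r)\}$ if $\mathsf{Inv}(r)\sqsubseteq r$ is in $\mathcal R$, and $X=\{r\}$ otherwise. The roles in $X$ have the same language. Extend $L$ to words by concatenation. Ranging over the inclusions (R3) with $r'\in X$, let

- $Y_0$ be the union of $X$ and all $L(u)$ with $u\sqsubseteq r'$;
- $Y_1$ be the union of all $L(u)$ with $ur'\sqsubseteq r'$;
- $Y_2$ be the union of all $L(u)$ with $r'u\sqsubseteq r'$.

Then $L(r)$ is the least language that contains $Y_0$, is closed under prefixing by $Y_1$ and suffixing by $Y_2$, and is closed under concatenation if $rr\sqsubseteq r$ is in $\mathcal R$. This language is $(Y_1^*Y_0Y_2^*)^+$ in the transitive case and $Y_1^*Y_0Y_2^*$ otherwise.

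An automaton for it needs one copy of an automaton of lower rank for each letter of these words $u$. The total number of copies over all roles of rank $l$ is $O(m)$. Hence the roles of rank at most $l$ need $N_l\le cmN_{l-1}$ states, and $N_d\leq(cm)^d$. ∎

### Proof of Lemma 9

For an interpretation $\mathcal J$, let $\mathcal J^+$ agree with $\mathcal J$ except that $r^{\mathcal J^+}=\bigcup_{u\in L(r)}u^{\mathcal J}$. This is consistent with inverses, because $L(\mathsf{Inv}(r))=\mathsf{Inv}(L(r))$. By the definition of $L$, $\mathcal J^+$ satisfies all role inclusions.

By the construction of $\mathfrak A$, condition (W2) says that $\mathcal J^+$ satisfies (N6) and does not satisfy $q$. Condition (W3) says that $\mathcal J^+$ satisfies the negative assertions on non-simple roles.

If $\mathcal J$ is a model of $\mathcal K$ that falsifies $q$, then $\mathcal J^+=\mathcal J$, so $\mathcal J$ is a witness.

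Conversely, let $\mathcal J$ be a witness. It satisfies the plain inclusions, so it agrees with $\mathcal J^+$ on simple roles. Apart from role inclusions, the only local axioms that may mention non-simple roles are (N4) and positive assertions. Both survive the addition of edges. So $\mathcal J^+$ is a model of $\mathcal K$ that falsifies $q$. ∎

### Proof of Lemma 11

Let $\mathcal J$ be a witness. Let $R$ be its set of elements named in $\mathcal K$, and let $O\subseteq R$ be the elements denoted by nominals. For each element $e$ and each axiom $A\sqsubseteq{\geqslant}k\,r.B$ with $e\in A^{\mathcal J}$, choose $k$ distinct $r$-successors of $e$ in $B^{\mathcal J}$. Let $\mathrm{Ch}(e)$ be the finite set of all elements chosen for $e$.

The domain of $\mathcal S$ consists of the sequences $e_0\cdots e_j$ such that

- $e_0\in R$, and $e_1\notin R$ if $j\geq1$;
- $e_{i+1}\in\mathrm{Ch}(e_i)\setminus(O\cup\{e_i\})$ for $0\le i<j$;
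- $e_{i+1}\ne e_{i-1}$ for $1\le i<j$.

The prefix order makes this a forest with roots $R$. Let $h$ map each sequence to its last element. Individual names are interpreted as in $\mathcal J$, and each $g$ inherits the concept names of $h(g)$. For $g,g'$ in a common block, put $(g,g')\in r^{\mathcal S}$ iff $(h(g),h(g'))\in r^{\mathcal J}$. Put $g\in\mathsf{Link}_{r,o}^{\mathcal S}$ iff $r\in F$, (F3) permits it, and $(h(g),o^{\mathcal J})\in r^{\mathcal J}$.

On the names of $\mathcal K$ and $q$, the map $h$ is a homomorphism from $\widehat{\mathcal S}$ to $\mathcal J$. Therefore (W2), (W3), and the disjointness axioms carry over.

Concept names, loops, and the edges between roots are copied exactly, and no non-root is mapped into $O$. This gives (N1)–(N3) and the local assertions. Plain inclusions are inherited within blocks. They hold on the added edges because $F$ is upward closed and $\mathcal R$ is closed under $\mathsf{Inv}$.

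It remains to check counting. Let $g$ be a non-root. Its successors in $\widehat{\mathcal S}$ lie in the set consisting of $g$, its parent, its children, and $O$. By construction, $h$ is injective on this set, which gives (N5). The image of this set contains $\mathrm{Ch}(h(g))$. Each edge required by (N4) is present, within a block or as a link, since its role is in $F$.

Let $g$ be a root. Then $h$ is injective on the set of roots and children of $g$, and the image contains $\mathrm{Ch}(g)$. So $g$ satisfies (N4) and (N5) in $\mathcal S$. Passing to $\widehat{\mathcal S}$ gives a root new $s$-successors only if $\ell>0$ and $\mathsf{Inv}(s)\in F$. This is excluded for the roles in (N5). ∎

### Proof of Lemma 12

Each added edge of a query graph is a bridge, and any two edges of a bond lie on a common cycle. So a bond of the new graph is either a single added edge or lies within one old component. In the latter case it is a bond of that component, because a simple path between two vertices of the component cannot leave it. This proves the claim on width.

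Consider a part of a run of $\mathfrak B$ that leaves the states of $\mathfrak A$ and then first returns to them. It uses just one new state.

- If that state is $(p')_o^{\rm in}$, the part leads from some $(e,p)$ to $(o^{\mathcal S},p')$, where $p\xrightarrow{r}p'$ and $e\in\mathsf{Link}_{r,o}^{\mathcal S}$.
- If it is $p_o^{\rm out}$, the part leads from $(o^{\mathcal S},p)$ to some $(e,p')$, where $p\xrightarrow{r}p'$ and $e\in\mathsf{Link}_{\mathsf{Inv}(r),o}^{\mathcal S}$.

These are exactly the steps of $\mathfrak A$ along the edges added in $\widehat{\mathcal S}$. Each such step can be simulated, since $\star$ connects all of $\mathcal S$. For the same reason, the atoms $[p_\star,p_\star](x,y)$ always hold. ∎

### Proof of Lemma 15

**Part 1.** Let $\lambda(e)$ contain the pieces that hold at $e$ and the pairs $(p,p')$ with $(e,p)\Rightarrow(e,p')$. Then ${\Rightarrow_\beta}\subseteq{\Rightarrow}$, which gives (C1). Condition (C3) holds because there is no match.

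For (C2), choose maps $\pi_i$ showing that $(W_i,\sigma_i)$ holds at $e_i$, and let $\pi=\mu\cup\bigcup_i\pi_i$. Atoms inside a single $W_i$ are satisfied. For an open atom $\alpha$, we have $\mathrm{src}(\alpha)\Rightarrow\mathrm{tgt}(\alpha)$. We also have $(\pi(x_\alpha),p_\alpha)\Rightarrow\mathrm{src}(\alpha)$ if $x_\alpha\in W$, and $\mathrm{tgt}(\alpha)\Rightarrow(\pi(y_\alpha),p'_\alpha)$ if $y_\alpha\in W$. Concatenating these runs shows that $(W,\sigma)$ holds at $e$.

**Part 2.** Let $T$ be the bipartite graph that joins each block to its elements. It is a tree. Removing a block node $\beta$ leaves components that each contain exactly one element of $\beta$. Write $\mathrm{pr}_\beta(g)$ for that element in the component of $g$.

A step changes the value of $\mathrm{pr}_\beta$ only if both its elements are in $\beta$. Hence, if a run from $g$ to $g'$ visits $\beta$, its first visit is at $\mathrm{pr}_\beta(g)$ and its last visit is at $\mathrm{pr}_\beta(g')$.

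*Claim 1. If $e,e'\in\beta$ and $(e,p)\Rightarrow(e',p')$, then $(e,p)\Rightarrow_\beta(e',p')$.*

We use induction on the length of the run, for all blocks simultaneously. Runs with at most one step are immediate. If an inner element of the run lies in $\beta$, split the run there.

Otherwise, $\mathrm{pr}_\beta$ is constant along the run, so $e=e'$. The inner elements avoid $e$, so they lie in one component of $T-e$. That component contains exactly one block $\beta'$ with $e\in\beta'$, and the first and last inner elements belong to $\beta'$. Applying the induction hypothesis to the inner part gives $(e,p)\Rightarrow_{\beta'}(e,p')$. By (C1), $(p,p')\in\lambda(e)$, and the claim follows.

*Claim 2. Let $\pi$ show that $(W,\sigma)$ holds at $e$. If $W\neq V$, let $x_0\in W$ be an end of an atom in $\partial W$. If $W=V$, assume that $\pi(x_0)=e$ for some variable $x_0$. Then $(W,\sigma)\in\lambda(e)$.*

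We use induction on $|W|$, and then on the distance from $e$ to $\pi(x_0)$ in $T$. Choose a block $\beta$ containing $e$. If $\pi(x_0)\ne e$, take the first block on the path from $e$ to $\pi(x_0)$. Choose a reference variable $z$: any variable outside $W$ if $W\ne V$, and $x_0$ otherwise.

Consider the graph on $\{x\in W\mid\pi(x)\notin\beta\}$ whose edges are the atoms with $\mathrm{pr}_\beta(\pi(x_\alpha))=\mathrm{pr}_\beta(\pi(y_\alpha))$. Call its connected components *clusters*. No cluster contains $z$. For a cluster $U$, let $U^+$ be the set of variables $x$ such that every path from $z$ to $x$ in the query graph meets $U$. Equivalently, $V\setminus U^+$ is the component of $z$ in $V\setminus U$. We need three facts.

(a) *$U^+$ is a side, and $U\subseteq U^+\subseteq W$.* Its complement is connected by definition. It is itself connected, because $U$ is connected and every component of $V\setminus U$ is adjacent to $U$. If $W\ne V$, then $V\setminus W$ is connected, contains $z$, and avoids $U$. So it avoids $U^+$.

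(b) *For each atom in $\partial U^+$, its end in $U^+$ lies in $U$.* There are no edges between different components of $V\setminus U$.

(c) *For distinct clusters $U_1,U_2$, the sets $U_1^+,U_2^+$ are nested or disjoint.* Since $U_2$ is connected and avoids $U_1$, it is either contained in $U_1^+$ or disjoint from it. In the first case, every path from $z$ that meets $U_2$ has met $U_1$, so $U_2^+\subseteq U_1^+$. The same holds with the indices exchanged. The remaining case is $U_2\cap U_1^+=U_1\cap U_2^+=\emptyset$. Then the connected set $U_1^+$ avoids $U_2$ and so lies in one component of $V\setminus U_2$. That component contains $U_1$, so it is the component of $z$, and $U_1^+\cap U_2^+=\emptyset$.

Let $W_i=U_i^+$, for $1\le i\le j$, be the distinct maximal sets of this form. By (c), they are pairwise disjoint. Let $e_i$ be the common value of $\mathrm{pr}_\beta\circ\pi$ on $U_i$. Put $Z=W\setminus\bigcup_iW_i$. Then $\pi(Z)\subseteq\beta$, and we let $\mu=\pi|_Z$.

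For each open atom $\alpha$, fix the run provided by the assumption on $\pi$. It starts at $\pi(x_\alpha)$ if $x_\alpha\in W$ and at $e$ otherwise, and its last element is determined likewise by $y_\alpha$. This run visits $\beta$. If it did not, both ends of $\alpha$ would be in $W$ and in one cluster, and $\alpha$ would not be open.

If $x_\alpha\in W_i$, then $x_\alpha\in U_i$ by (b). So the first visit to $\beta$ is at $e_i$, and we let $\sigma_i(\alpha)$ be the state at that visit. If $y_\alpha\in W_i$, we use the last visit in the same way. An end of $\alpha$ that is in no $W_i$ corresponds to an end of the run that is already in $\beta$.

Thus the part of the run from its first to its last visit leads from $\mathrm{src}(\alpha)$ to $\mathrm{tgt}(\alpha)$. By Claim 1, $\mathrm{src}(\alpha)\Rightarrow_\beta\mathrm{tgt}(\alpha)$. The initial and final parts of the runs show that $(W_i,\sigma_i)$ holds at $e_i$, by the map $\pi|_{W_i}$.

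Since $z\notin W_i$, we have $W_i\neq V$, and $\partial W_i$ is non-empty. If $W_i\subsetneq W$, the induction hypothesis gives $(W_i,\sigma_i)\in\lambda(e_i)$.

If $W_i=W$, then $x_0\in U_i$ by (b). Hence $\pi(x_0)\notin\beta$ and $e_i=\mathrm{pr}_\beta(\pi(x_0))$. By the choice of $\beta$, the element $e_i$ is strictly closer to $\pi(x_0)$ than $e$ is, so the induction hypothesis again applies.

Now (C2) gives $(W,\sigma)\in\lambda(e)$, proving Claim 2.

If some query in $\Psi$ had a match $\pi$, Claim 2 would put $(V,\emptyset)$ into $\lambda(\pi(x_0))$ for any of its variables $x_0$. This contradicts (C3). ∎

### Proof of Lemma 18

By (F3), an edge added in $\widehat{\mathcal S}$ never lies within a block, and different leading nominals denote different elements. So the successors of a non-root in $\widehat{\mathcal S}$ fall into three disjoint groups: itself and its parent, its link targets, and its children. The first two groups are counted by $\mathrm{own}$ and the third by $\mathrm{down}$. For a root, these counts give the number of its successors in $\mathcal S$.

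*Only if.* Lemmas 9 and 11 give a forest witness $\mathcal S$. By Lemma 12, no query in $\Psi$ has a match in it. Label $\mathcal S$ as in Lemma 15(1).

The restriction to the roots is a core. Its last condition follows from (W3), Lemma 12, and ${\Rightarrow_\beta}\subseteq{\Rightarrow}$. The $\Sigma$-restriction to any other block is a tile, with the parent as upper element. Here (T3) follows from (F3) and the role axioms in $\widehat{\mathcal S}$.

Let $\Theta$ be the set of these tiles. By the observation on counting, the tiles formed by an element and its children provide the required support.

*If.* Start with $\mathcal C$. For each core element, take a supporting sequence and attach a fresh copy of each tile in it, identifying the upper element with the core element. Repeat this at each new lower element, using a sequence that supports its tile. Names outside $\Sigma$ are interpreted as in $\mathcal C$.

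Identified elements have equal types. We therefore obtain a labelled forest base $\mathcal S$ whose blocks are the core and copies of tiles. Condition (F3) follows from (T3).

The core conditions and (T1)–(T3) give all local axioms in $\widehat{\mathcal S}$ other than (N4) and (N5). Support gives these two for non-roots in $\widehat{\mathcal S}$ and for roots in $\mathcal S$. They remain true for roots in $\widehat{\mathcal S}$: (N4) survives additional edges, and roots gain no successors along the roles in (N5).

The labelling is closed on every block. Lemma 15(2), Lemma 12, and the last condition on the core give (W2) and (W3). So $\widehat{\mathcal S}$ is a witness, and Lemma 9 applies. ∎

### Proof of Theorem 19

Choose $M=O((\ell+1)n(cm)^d)$ at least as large as $m+n$, $|\Sigma|$, and the number of states of $\mathfrak B$. Let $n'=O(n)$ bound the numbers of atoms and variables of each query in $\Psi$. Put
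$$\Lambda=D(n'M)^w.$$
Since $w\geq2$, we have $\nu M\le M^2\le\Lambda$. A ranking of least depth can be found by trying all $2^{O(m\log m)}$ candidates, which is within the bounds below.

*Labels.* A query in $\Psi$ has at most $n'^w$ bonds, and each bond determines two sides. So it has at most $(2n'^w+1)M^w$ pieces. Each of the $O(m)$ queries coming from (N6) has only $O(M)$ pieces. There are at most $M^2$ pairs of states. Altogether there are $O(\Lambda)$ labels.

*Tiles and cores.* There are $2^{O(\Lambda)}$ candidate tiles. Up to isomorphism, a core has at most $\nu$ elements, and the number of candidates is
$$\nu^\nu\cdot2^{O(\nu^2M+\nu\Lambda)}=2^{O(\nu\Lambda)}.$$

*Closure.* On a block with $b$ elements, $\Rightarrow_\beta$ is reachability in a graph with at most $bM$ vertices. Condition (C2) has $|\Psi|\cdot(n'bM)^{O(n')}$ instances. As $b\le M$, this is $2^{O(\Lambda)}$. The other conditions on cores and tiles are checked directly.

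*Support.* Truncate the count for axiom $\chi$ at $k_\chi+1$, which does not affect its comparison with $k_\chi$. There are $\prod_\chi(k_\chi+2)=2^{O(m)}$ truncated count vectors. For a given type, compute the attainable vectors by starting from zero and repeatedly adding the $\mathrm{down}$ vectors of available tiles, with truncation. One support test thus takes time $2^{O(\Lambda)}$.

There are at most $2^{O(\Lambda)}$ deletions for each core. The total time is $2^{O(\nu\Lambda)}$, which is the stated bound. ∎

### Proof of Theorem 21

For fixed $\mathcal T$, $\mathcal R$, and $q$, Lemma 6 adds only a constant number of assertions. The objects $F$, $\Sigma$, $\mathfrak B$, $\Psi$, and the set of labels do not depend on $\mathcal A$. A role that occurs only in $\mathcal A$ is simple, so its assertions are local axioms.

A core has polynomial size. Its conditions can be checked in polynomial time, because the number of instances of (C2) is $\nu^{O(n')}$ with $n'$ constant.

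The set of tiles and the deletion process depend only on which nominals are leading and on their types. Given this information, they take constant time. Support for each core element is then checked in polynomial time. By Lemma 18, non-entailment is in NP.

Entailment is coNP-hard in data complexity already for instance queries in ALC (Schaerf, 1993). ∎

### Proof of Theorem 22

Put $H=dw$. By the time hierarchy theorem (Hartmanis & Stearns, 1965), there is a language
$$P\in\mathrm{DTime}(2^{3k^H})\setminus\mathrm{DTime}(2^{k^H}),$$
where $k$ is the input length. Deterministic time $2^{O(k^H)}$ equals alternating space $O(k^H)$ (Chandra, Kozen, & Stockmeyer, 1981).

After tape compression and the addition of a clock, $P$ is accepted by a one-tape alternating machine with the following properties. On inputs of length $k\geq2$, it stays within cells $0,\dots,k^H-1$. All its computations halt. Each non-halting configuration has a 0-successor and a 1-successor.

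A configuration is a map $C$ from addresses to a fixed finite set $\Gamma$, with the state attached to the symbol under the head. We take addresses modulo $k^H$. There are functions $\mathrm{step}_0,\mathrm{step}_1$ such that the $b$-successor of $C$ has content
$$\mathrm{step}_b\bigl(C(p-1),C(p),C(p+1)\bigr)$$
at address $p$. The initial configuration $C_0$ has the blank $\square$ at all addresses $p\geq k$.

We construct, in polynomial time, a KB $\mathcal K$ of size $O(k)$ such that the input is accepted iff $\mathcal K\not\models q_G$. If $|\mathcal K|\le c_1k$, the theorem follows with $\varepsilon=c_1^{-H}$.

**The query.** Let the bond lie between $W$ and $V\setminus W$. The query $q_G$ contains:

- $A(x)$ for each $x\in W$, and $B(y)$ for each $y\notin W$;
- $r_i(x,y)$ for the $i$-th edge of the bond, where $x\in W$ and $1\le i\le w$;
- $\mathsf{eq}(x,x')$ for each other edge.

**Addresses.** Write addresses in base $k$, least significant digit first. Digit number $(l-1)w+i$ is called digit $(l,i)$. It belongs to *layer* $l$, where $1\le l\le d$ and $1\le i\le w$.

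Below, $j$ ranges over $\{0,\dots,k-1\}$, $\delta$ over $\{-1,0,1\}$, $\gamma$ over $\Gamma$, and the *colour* $c$ over $\{0,1\}$. A *carry* $\kappa$ is a map from $\{-1,0,1\}$ to itself. Put
$$\kappa_j(\delta)=\lfloor(j+\kappa(\delta))/k\rfloor.$$
Read the digits of $p$ in order, starting with $\kappa=\mathrm{id}$ and passing from $\kappa$ to $\kappa_j$ after digit $j$. If digit $j$ is read with carry $\kappa$, the corresponding digit of $p+\delta$ is $(j+\kappa(\delta))\bmod k$.

**The RBox.** For each triple $z=(c,\delta,\gamma)$, there are transitive *filter roles* $f^z_{l,i,j}$ and roles $r^z_{l,i}$. We identify $r^z_{d,i}$ with $r_i$ for every $z$. The role $\mathsf{eq}$ is transitive and symmetric. The remaining inclusions are these, for all values of the indices:

$$\begin{aligned}
&f^z_{1,i,j}\sqsubseteq r^z_{1,i},\qquad f^z_{l,i,j}\;r^z_{l-1,i}\;f^z_{l,i,j}\sqsubseteq r^z_{l,i}\quad(l\geq2),\\
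&v^c_{l,i,j,\kappa}\sqsubseteq\mathsf{Inv}(f^{c,\delta,\gamma}_{l,i,j}),\qquad v^c_{l,i,j,\kappa}\sqsubseteq f^{1-c,\delta,\gamma}_{l,i,(j+\kappa(\delta))\bmod k},\\
&v^c_{l,i,j,\kappa}\sqsubseteq v^c_{l,i},\qquad v^c_{l,i}\sqsubseteq v,\\
&v^c_{l,i}\sqsubseteq\mathsf{Inv}(f^{c,\delta,\gamma}_{l,i',j}),\qquad v^c_{l,i}\sqsubseteq f^{1-c,\delta,\gamma}_{l,i',j}\quad(i'\neq i),\\
&\mathsf{next}^c\sqsubseteq f^{c,\delta,\gamma}_{1,i,j},\qquad \mathsf{out}^c_\gamma\sqsubseteq\mathsf{Inv}(f^{c,\delta,\gamma}_{d,i,j}),\qquad \mathsf{in}^c_{\delta,\gamma}\sqsubseteq f^{1-c,\delta,\gamma}_{d,i,j}.
\end{aligned}$$

Give $r^z_{l,i}$ rank $l$ and all other roles rank 1. The depth is then at most $d$. For $d=1$, there are only plain inclusions and transitivity axioms.

**The TBox and ABox.** The ABox is $\{\mathsf{Init}(a)\}$. Write $\mathsf{Root}^c$ for $\mathsf{Lev}^c_{0,\mathrm{id}}$, and write $\forall v^H$ and $\exists v^H$ for $H$ nested restrictions on $v$. Let
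$$\mathsf{Succ}^c_b=\exists\mathsf{next}^c.(\mathsf{Root}^{1-c}\sqcap\forall v^H.\mathsf{Move}_b).$$
The TBox contains the following axioms.

1. $\mathsf{Lev}^c_{t-1,\kappa}\sqsubseteq\exists v^c_{l,i,j,\kappa}.\mathsf{Lev}^c_{t,\kappa_j}$ for $t=(l-1)w+i$, and $\mathsf{Lev}^c_{H,\kappa}\sqsubseteq\mathsf{Cell}^c$.

2. $\mathsf{Cell}^c\sqcap\mathsf{Sym}_\gamma\sqsubseteq\exists\mathsf{out}^c_\gamma.A$.

3. $\mathsf{Cell}^c\sqcap\mathsf{Move}_b$ is included in the disjunction, over all $(\gamma_{-1},\gamma_0,\gamma_1)\in\Gamma^3$, of the following concepts: the conjunction of $\mathsf{Sym}_{\mathrm{step}_b(\gamma_{-1},\gamma_0,\gamma_1)}$ with all $\exists\mathsf{in}^c_{\delta,\gamma}.B$ such that $\gamma\ne\gamma_\delta$.

4. $\mathsf{Root}^c\sqcap\exists v^H.\mathsf{Sym}_\gamma$ is included in $\mathsf{Succ}^c_0\sqcup\mathsf{Succ}^c_1$ if $\gamma$ carries an existential state. It is included in $\mathsf{Succ}^c_0\sqcap\mathsf{Succ}^c_1$ if the state is universal, and in $\bot$ if the state is rejecting.

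5. $\mathsf{Init}\sqsubseteq\mathsf{Root}^0$, $\ \mathsf{Init}\sqsubseteq\forall v^0_{1,1,j,\mathrm{id}}.I_{C_0(j)}$, and $\mathsf{Cell}^0\sqcap I_\gamma\sqsubseteq\mathsf{Sym}_\gamma$. Also $I_\gamma\sqsubseteq\forall v^0_{l,i,j,\kappa}.I_{\gamma'}$, where $\gamma'=\gamma$ if $j=0$ and $\gamma'=\square$ otherwise.

6. $A\sqcup B\sqsubseteq\exists\mathsf{eq}.\top$.

Each axiom has constant size, and only the index $j$ has a range that depends on $k$. Hence $|\mathcal K|=O(k)$.

**A countermodel implies acceptance.** Let $\mathcal I$ be a model of $\mathcal K$ without a match of $q_G$. For each $c$ and each $g\in(\mathsf{Root}^c)^{\mathcal I}$, use (1) to fix, for every address $p$, a path that spells the digits of $p$. It ends in an element $g_p$ of $\mathsf{Cell}^c$. Say that $(g,c)$ *carries* $C$ if $g_p$ is in $\mathsf{Sym}_{C(p)}$ for all $p$. By (5), $(a^{\mathcal I},0)$ carries $C_0$.

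Suppose that $(g,c)$ carries a non-halting configuration $C$, and that $g'$ witnesses $\mathsf{Succ}^c_b$ at $g$. We claim that $(g',1-c)$ carries the $b$-successor of $C$.

Each $g'_p$ satisfies some disjunct of (3), with a triple $(\gamma_{-1},\gamma_0,\gamma_1)$. Suppose that $\gamma:=C(p+\delta)$ differs from $\gamma_\delta$ for some $\delta$. Then $g'_p$ has an $\mathsf{in}^{1-c}_{\delta,\gamma}$-successor $y$ in $B$. By (2), $g_{p+\delta}$ has an $\mathsf{out}^c_\gamma$-successor $x$ in $A$. Consider the path
$$x,\ g_{p+\delta},\ \dots,\ g,\ g',\ \dots,\ g'_p,\ y.$$
Count its first and last edges as belonging to layer $d$, and the edge from $g$ to $g'$ as belonging to layer 1.

Fix $i$. Let $z=(c,\delta,\gamma)$, and let $j_l$ be digit $(l,i)$ of $p+\delta$. By the RBox, every edge of layer $l$ on this path belongs to $f^z_{l,i,j_l}$, in the direction of travel. By transitivity, $(x,y)$ is in the composition
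$$f^z_{d,i,j_d}\cdots f^z_{2,i,j_2}\;f^z_{1,i,j_1}\;f^z_{2,i,j_2}\cdots f^z_{d,i,j_d},\tag{$*$}$$
and hence in $r_i$.

By (6), both $x$ and $y$ have $\mathsf{eq}$-loops. Mapping $W$ to $x$ and all other variables to $y$ gives a match, which is a contradiction. So $\gamma_\delta=C(p+\delta)$ for all $\delta$, and the claim follows.

By (4) and induction on the height of the computation tree, every reachable configuration that is carried by some pair is accepting. In particular, $C_0$ is accepting.

**Acceptance implies a countermodel.** Take a finite accepting computation tree. For each of its nodes, with configuration $C$ and depth parity $c$, create a complete $k$-ary tree of height $H$ and colour $c$, as described by (1). Put the leaf with address $p$ in $\mathsf{Sym}_{C(p)}$ and in no other $\mathsf{Sym}_\gamma$. Attach to this leaf a fresh element of $A$ by an $\mathsf{out}^c_{C(p)}$-edge.

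If a node with configuration $C$ and colour $c$ has a $b$-successor in the computation tree, join the two roots by $\mathsf{next}^c$. Put all leaves of the successor tree in $\mathsf{Move}_b$. To its leaf with address $p$, attach a fresh element of $B$ by an $\mathsf{in}^{1-c}_{\delta,\gamma}$-edge, for each $\delta$ and each $\gamma\ne C(p+\delta)$.

Give each element of $A$ or $B$ its own fresh $\mathsf{eq}$-successor, which is in neither concept. Interpret $a$ as the first root, and $\mathsf{Init}$ and the $I_\gamma$ minimally so that (5) holds. Finally, close the roles under the RBox. The role $v$ then consists exactly of the downward edges within the $k$-ary trees, and axioms (1)–(6) hold by construction.

Suppose that $q_G$ has a match. Both $W$ and $V\setminus W$ are connected, and each $\mathsf{eq}$-class contains only one element of $A$ or $B$. So the match sends all of $W$ to one element $x$ of $A$, and all other variables to one element $y$ of $B$. Let $x$ be attached by $\mathsf{out}^c_\gamma$ to the leaf with address $p$ of a configuration $C$. Then $\gamma=C(p)$.

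For each $i$, the pair $(x,y)$ is in $r_i$. By minimality of the closure, it lies in a composition $(*)$ for some $z$ and some $j_1,\dots,j_d$. This gives a walk along the constructed edges, each of which belongs to a filter role with superscript $z$. The first edge forces the colour in $z$ to be $c$ and its symbol to be $\gamma$.

Such edges lead only upwards in trees of colour $c$, along $\mathsf{next}^c$, and downwards in trees of colour $1-c$. Hence $y$ is attached to a leaf, with address $p'$ say, of a successor of $C$, and the walk is the unique simple path from $x$ to $y$. Its last edge is labelled $\mathsf{in}^{1-c}_{\delta,\gamma}$ for some $\delta$. Therefore $z=(c,\delta,\gamma)$, independently of $i$.

Each constructed edge belongs to filter roles of at most one layer. So both edges for digit $(l,i)$ on this path belong to $f^z_{l,i,j_l}$. It follows that $j_l$ is digit $(l,i)$ of both $p$ and $p'+\delta$. This holds for all $l$ and $i$, so $p=p'+\delta$.

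But $y$ was created only if $\gamma\neq C(p'+\delta)$, whereas $\gamma=C(p)$. This contradiction shows that $\mathcal K\not\models q_G$. ∎

## References

Bednarczyk, B. (2024). Data complexity in expressive description logics with path expressions. arXiv:2406.07095.

Bednarczyk, B., & Rudolph, S. (2019). Worst-case optimal querying of very expressive description logics with path expressions and succinct counting. In *Proc. IJCAI 2019*, 1530–1536.

Calvanese, D., Eiter, T., & Ortiz, M. (2009). Regular path queries in expressive description logics with nominals. In *Proc. IJCAI 2009*.

Calvanese, D., Eiter, T., & Ortiz, M. (2014). Answering regular path queries in expressive description logics via alternating tree-automata. *Information and Computation*, 237, 12–55.

Chandra, A. K., Kozen, D., & Stockmeyer, L. J. (1981). Alternation. *Journal of the ACM*, 28(1), 114–133.

Eiter, T., Lutz, C., Ortiz, M., & Šimkus, M. (2009). Query answering in description logics with transitive roles. In *Proc. IJCAI 2009*.

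Figueira, D. (2020). Containment of UC2RPQ: The hard and easy cases. In *Proc. ICDT 2020*, LIPIcs 155, 9:1–9:18.

Glimm, B., Horrocks, I., Lutz, C., & Sattler, U. (2008). Conjunctive query answering for the description logic SHIQ. *Journal of Artificial Intelligence Research*, 31, 157–204. arXiv:1111.0049.

Glimm, B., & Kazakov, Y. (2008). Role conjunctions in expressive description logics. In *Proc. LPAR 2008*, LNCS 5330, 391–405.

Hartmanis, J., & Stearns, R. E. (1965). On the computational complexity of algorithms. *Transactions of the AMS*, 117, 285–306.

Horrocks, I., Kutz, O., & Sattler, U. (2006). The even more irresistible SROIQ. In *Proc. KR 2006*.

Horrocks, I., & Sattler, U. (2004). Decidability of SHIQ with complex role inclusion axioms. *Artificial Intelligence*, 160, 79–104.

Jung, J. C., Lutz, C., Martel, M., & Schneider, T. (2018). Querying the unary negation fragment with regular path expressions. In *Proc. ICDT 2018*.

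Kazakov, Y. (2008). RIQ and SROIQ are harder than SHOIQ. In *Proc. KR 2008*.

Lutz, C. (2008). The complexity of conjunctive query answering in expressive description logics. In *Proc. IJCAR 2008*.

Ortiz, M., Rudolph, S., & Šimkus, M. (2011). Query answering in the Horn fragments of the description logics SHOIQ and SROIQ. In *Proc. IJCAI 2011*.

Pratt, V. R. (1979). Models of program logics. In *Proc. FOCS 1979*.

Schaerf, A. (1993). On the complexity of the instance checking problem in concept languages with existential quantification. *Journal of Intelligent Information Systems*, 2(3), 265–278.

Vardi, M. Y. (1998). Reasoning about the past with two-way automata. In *Proc. ICALP 1998*.
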